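\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{exa}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal loss-carry-forward taxation for L\'evy risk processes\\ when losses expire}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of taxed risk processes, from Albrecher and Hipp (2007) to Wang and Zhang (2019), lets a loss be deducted from later profits for ever. Many tax codes let it expire. We study a spectrally negative L\'evy risk process with non-negative mean under a general class of expiry rules. The class contains a cap on the deductible loss, which in the Cram\'er--Lundberg model is a $T$-year carry-forward with the oldest losses used first. It also contains a $T$-year carry-forward with the newest losses used first. For every rule we maximize the expected discounted tax until a general draw-down time, over all progressively measurable rates in $[\gamma_1,\gamma_2]\subset[0,1)$. If the L\'evy measure has a log-convex tail, and either $\gamma_1=0$ or the rule is a cap, it is optimal to charge the top rate on a single interval of surplus levels. Until ruin, this is a single threshold. For other rules with $\gamma_1>0$ the conclusion can fail, even for Brownian motion. We also show that expiry destroys the tax identity. If the mean is positive, every rule under which losses can expire has a critical tax rate below one, from which ruin is certain. We compute this rate for both orders of deduction, and under a cap we find the identity that replaces the classical one.
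\end{abstract}

\section{Introduction}

Loss-carry-forward tax entered risk theory with Albrecher and Hipp (2007). Their insurer pays a fraction $\gamma$ of its income whenever all earlier losses have been made good, that is, whenever its surplus is at a record high. They found that the survival probabilities with and without tax are linked by the \emph{tax identity}
\begin{equation}\label{AH}
\phi_\gamma(x)=\phi_0(x)^{1/(1-\gamma)} .
\end{equation}
In particular, no rate below one makes the ruin of a profitable company certain. They also determined the surplus level at which taxation should begin in order to raise the most revenue.

The later literature can be divided into three groups.
(1) \emph{Identities.} Formula \eqref{AH} and the associated exit identities were extended to spectrally negative L\'evy processes by Albrecher et al.\ (2008) and to surplus-dependent rates by Albrecher et al.\ (2009) and Kyprianou and Zhou (2009). Capital injections were added by Albrecher and Ivanovs (2014), and draw-down stopping by Avram et al.\ (2017).
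(2) \emph{The best threshold.} The level at which to begin taxation was optimized by Albrecher et al.\ (2008) and, for Poissonian assessment dates, by Zhang et al.\ (2017).
(3) \emph{The best strategy.} Wang and Hu (2012) treated the tax rate as a control. Wang and Zhang (2019) replaced ruin by a general draw-down time, in order to weigh revenue against solvency. They found an optimal strategy with at most one switch, under a sign condition involving the scale function. General adapted rates were allowed by Al Ghanim (2020) and, with bailouts, by Al Ghanim et al.\ (2024).

In these works a loss stays deductible for ever. In practice it often does not: the standard carry-forward period is five years in China, ten in Japan and twenty in Canada. Expiry removes the property on which the formulae above rest. Tax is no longer paid only at record highs, and the surplus can fall from one tax payment to the next. The tax position may depend on the whole path over the last $T$ years. To our knowledge, neither the ruin probability nor the optimal tax has been found in such a model.

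This paper asks which conclusions of the theory survive when losses expire. We describe an expiry rule by a stopping time of the excursion below the maximum, and obtain the following answers.
\begin{itemize}
\item[(a)] \emph{The conclusion on solvency fails} (Theorem \ref{T1}). Let the risk process $X$ have positive mean. Under every rule that lets some losses expire, there is a $\gamma_c\in(0,1)$ such that ruin is certain exactly when $\gamma\ge\gamma_c$. For a $T$-year carry-forward,
\[
\gamma_c=\phi_0(cT)\quad\text{(oldest losses first)},\qquad
\gamma_c=\frac{\E_0X(T)}{\E_0X(T)^+}\quad\text{(newest losses first)}.
\]
The first formula is for the Cram\'er--Lundberg model with premium rate $c$. In that case the rule amounts to a cap $cT$ on the deductible loss, and we find $\phi_\gamma$ for all initial capitals. For $0<x\le cT$ it is
\[
\phi_\gamma(x)=\frac{(\phi_0(cT)-\gamma)^+}{1-\gamma}\Big(\frac{\phi_0(x)}{\phi_0(cT)}\Big)^{1/(1-\gamma)}.
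\]
\item[(b)] \emph{The control problem remains solvable} (Theorem \ref{T2}). Let the mean be non-negative and let the rates lie in $[\gamma_1,\gamma_2]\subset[0,1)$. For every rule and every continuous draw-down function, the optimal return and an optimal strategy are determined by a Volterra equation and a scalar differential equation.
\item[(c)] \emph{The conclusion on the shape of the optimal tax survives} (Theorem \ref{T3}). This is the main result. Suppose also that the L\'evy tail is log-convex and that $\gamma_1=0$. Then, \emph{whatever the expiry rule}, a single threshold is optimal until ruin, and it lies at or below de Finetti's dividend barrier. Until a general draw-down time, the top rate is charged on one interval of surplus levels, which depends on the running maximum. Under a cap, the threshold and interval structures hold for every $\gamma_1$. For general rules with $\gamma_1>0$ they can fail (Example \ref{ex2}).
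\end{itemize}

The two extreme rules give known problems. Without expiry we have the problem of Wang and Zhang (2019). Without any loss relief we have the bounded-rate dividend problem, for which Kyprianou et al.\ (2012) proved threshold optimality when the L\'evy density is completely monotone. The contribution here concerns the rules in between. For those there is in general no formula for the return of a threshold strategy, so the usual method of guessing and verifying is not available. We use a minimum principle instead, comparing the solution with two functions that do not depend on the rule. One is the scale function. The other is the value of the optimal dividend barrier, studied by Loeffen (2008) and Loeffen and Renaud (2010). The use of excursions follows Kyprianou and Zhou (2009).

Section 2 sets up the model. Section 3 treats the exit problem and the ruin probability. Section 4 solves the control problem, and Section 5 finds the shape of the optimal strategy. Sections 6 and 7 give examples and numerical values. The remaining proofs are in the Appendix.

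\section{Mathematical formulation of the problem}

Let $X$ be a spectrally negative L\'evy process whose paths are not monotone, with its usual filtration $(\mathcal F_t)$. Under $\PP_x$ it starts from $x$. Throughout, $\mu=\E_0X(1)\ge0$. The Laplace exponent is
\[
\psi(\beta)=\mu\beta+\tfrac12\sigma^2\beta^2+\int_0^\infty(\e^{-\beta y}-1+\beta y)\,\Pi(\dd y),
\]
and $\bar\Pi(y)=\Pi(y,\infty)$. Fix $q\ge0$, and let $\Phi(q)$ be the largest root of $\psi=q$. Write $W$ for the $q$-scale function. It vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\beta)-q)$ for $\beta>\Phi(q)$. Let $W'$ be its right derivative, and put
\[
\nu=W'/W,\qquad \delta=W(0).
\]
Then $\delta=1/c$ if $X$ has bounded variation and drift $c$, and $\delta=0$ otherwise. The function $\nu$ is non-increasing, and it is integrable at $0$ exactly when $\delta>0$.

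A bar over a process denotes its running supremum. Let $n$ be the excursion measure of $\bar X-X$ for the local time $\bar X-X(0)$. An excursion $\eps$ is right-continuous, has lifetime $\zeta<\infty$, and satisfies $\eps(\zeta)=0$. If $\delta>0$ it starts with a jump, $\eps(0)>0$. Let $t_z$ be the exit time of $X$ from $[0,z]$. For $z>0$, $u\in[0,z]$ and bounded Borel $g$,
\begin{gather}
\E_u[\e^{-qt_z};X(t_z)=z]=W(u)/W(z),\label{F1}\\
\E_u\int_0^{t_z}\e^{-qt}g(X(t))\,\dd t=\int_0^zg(y)\Big(\frac{W(u)W(z-y)}{W(z)}-W(u-y)\Big)\dd y,\label{F2}\\
q\delta+n\big[1-\e^{-q\zeta}\one_{\{\bar\eps(\zeta)\le z\}}\big]=\nu(z),\label{F3}\\
\delta g(0)+n\Big[\int_0^\zeta\e^{-qt}g(\eps(t))\one_{\{\bar\eps(t)\le z\}}\dd t\Big]=\int_{[0,z]}g(y)\big(W(\dd y)-\nu(z)W(y)\,\dd y\big).\label{F4}
\end{gather}
The first two identities are in Kyprianou (2014, Theorems 8.1 and 8.7). The third is \eqref{F1} written with the exponential formula. The fourth is the resolvent of $\bar X-X$ killed above $z$ (Pistorius (2004); Kyprianou (2014, Theorem 8.11)), written with the compensation formula.

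Without expiry, tax stops when an excursion begins and resumes when it ends. With expiry it may resume earlier.

\begin{definition}\label{D}
An \emph{expiry rule} is a stopping time $\rho\le\zeta$ of the excursion such that $\lambda:=n(\rho<\zeta)<\infty$ and $\eps(\rho)>0$ on $\{\rho<\zeta\}$. We write $Z=\eps(\rho)$ and $H=\bar\eps(\rho)$.
\end{definition}

Thus $\rho$ is the time at which no deductible loss is left, $Z$ is the loss that has expired unused, and $H$ is the deepest fall up to then. Put $R_0=0$. Let $R_{i+1}$ be the first time at which an excursion of $(X(t))_{t\ge R_i}$ below its own supremum is stopped with $\rho<\zeta$. The cumulative \emph{taxable income} is the continuous process given by $B(0)=0$ and
\[
B(t)=B(R_i)+\sup_{R_i\le r\le t}X(r)-X(R_i),\qquad R_i\le t\le R_{i+1}.
\]
The main examples are as follows.
\begin{itemize}
\item[(R1)] \emph{No expiry.} Here $\rho=\zeta$ and $B=\bar X-X(0)$.
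\item[(R2)] \emph{A cap $K>0$.} The deductible loss is $\eps(t)-(\bar\eps(t)-K)^+$, and $\rho$ is its first zero after time $0$. Hence $Z=(H-K)^+$.

In the Cram\'er--Lundberg model, the cap $K=cT$ is exactly the $T$-year carry-forward with the oldest losses deducted first. To see this, let $Y(t)$ be the part of the claims up to time $t$ that is still going to be deducted. It decreases at speed $c$ while positive. A claim of size $y$ at time $t$ can be deducted only during $[t+Y(t-)/c,\,t+T]$, so $Y(t)=\min(Y(t-)+y,cT)$. This is the finite dam of queueing theory; see Cohen (1969).
\item[(R3)] \emph{A $T$-year carry-forward, newest losses first.} The layer of loss at level $y$ is booked when $X$ falls below $y$. It is deducted when $X$ next rises through $y$, if that happens within $T$ years. So income is taxable exactly when $X$ is at its maximum over the last $T$ years, and
\[
\rho=\zeta\wedge\inf\Big\{t>T:\ \eps(t)=\inf_{t-T\le r\le t}\eps(r)\Big\}.
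\]
\item[(R4)] \emph{No loss relief.} In the Cram\'er--Lundberg model, $\rho=0$ gives $B(t)=ct$.
\end{itemize}

Fix $0\le\gamma_1\le\gamma_2<1$. A \emph{tax strategy} is a progressively measurable process $\gamma$ with values in $[\gamma_1,\gamma_2]$. A \emph{draw-down function} is a continuous function $\xi$ on $(0,\infty)$ with $\xi(y)<y$. The taxed surplus and the general draw-down time are
\[
U(t)=X(t)-\int_0^t\gamma(r)\,\dd B(r),\qquad \tau_\xi=\inf\{t\ge0:U(t)<\xi(\bar U(t))\}.
\]
The choice $\xi\equiv0$ gives the ruin time $\tau_0$. For $q>0$ we seek the optimal return function
\begin{equation}\label{value}
f(x)=\sup_\gamma\E_x\int_0^{\tau_\xi}\e^{-qt}\gamma(t)\,\dd B(t),\qquad x>0,
\end{equation}
and a strategy that attains it.

We use taxable income as a clock. Let $B^{-1}(s)=\inf\{t:B(t)>s\}$. Indexed by $B$, the stopped excursions are a concatenation of independent copies of It\^o's point process, each run until its first point in $\{\rho<\zeta\}$. The construction starts afresh at each time $B^{-1}(s)$. Therefore the triples $(\rho_s,H_s,Z_s)$ form a Poisson point process for the filtration $(\mathcal F_{B^{-1}(s)})$, with intensity given by $n$. With $\gamma_s=\gamma(B^{-1}(s))$ and $M_s=U(B^{-1}(s))$, we have
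\begin{equation}\label{clock}
B^{-1}(s)=\delta s+\sum_{r\le s}\rho_r,\qquad M_s=x+\int_0^s(1-\gamma_r)\,\dd r-\sum_{r\le s}Z_r .
\end{equation}
During the excursion with index $s$ we have $U=M_{s-}-\eps$ and $\bar U=\bar M_s$. Hence
\begin{equation}\label{closure}
s_\xi:=B(\tau_\xi)=\inf\{s:H_s>M_{s-}-\xi(\bar M_s)\}.
\end{equation}

The rule enters our equations through one operator. For $z>0$ put
\begin{equation}\label{A}
\A g(z)=q\delta g(z)+n\big[g(z)-\e^{-q\rho}g(z-Z)\one_{\{H\le z\}}\big]=k(z)g(z)-\N g(z),
\end{equation}
where
\[
k(z)=q\delta+n\big[1-\e^{-q\rho}\one_{\{H\le z,\,Z=0\}}\big],\qquad \N g(z)=n\big[\e^{-q\rho}g(z-Z);\,H\le z,\ Z>0\big].
\]
Let $\kappa=q\delta+n[1-\e^{-q\rho}]$, which is positive when $q>0$. Clearly
\begin{equation}\label{kappa}
\N1\le\lambda,\qquad k-\N1\ge\kappa .
\end{equation}
By \eqref{F3}, $k(z)-\nu(z)=n[\e^{-q\zeta};\bar\eps(\zeta)\le z,\ \rho<\zeta]$. The Markov property at $\rho$ and \eqref{F1} show that this equals $\N W(z)/W(z)$. So, for every rule,
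\begin{equation}\label{AW}
\A W=W',\qquad \nu\le k\le\nu+\lambda,
\end{equation}
and
\begin{equation}\label{A2}
\A g(z)=\nu(z)g(z)+n\Big[\e^{-q\rho}\Big(g(z)\frac{W(z-Z)}{W(z)}-g(z-Z)\Big);\,H\le z,\ Z>0\Big].
\end{equation}

\section{Two-sided exit problem and the tax identity}

In this section the tax rate is a constant $\gamma\in[0,1)$. Let $\tau_a^+=\inf\{t:U(t)>a\}$ and $\phi_\gamma(x)=\PP_x(\tau_0=\infty)$.

Consider first the cap (R2). Let $m(\dd y)=n[\e^{-q\rho};Z\in\dd y]$, a finite measure on $(0,\infty)$. Since $Z=(H-K)^+$,
\begin{equation}\label{Acap}
\A g(z)=\begin{cases}\nu(z)g(z),&z\le K,\\[1mm]
\kappa g(z)+\displaystyle\int\big(g(z)-g(z-y)\one_{\{z-y\ge K\}}\big)\,m(\dd y),&z\ge K.\end{cases}
\end{equation}
Put $w(y)=W(K+y)/W(K)$ for $y\ge0$, and let $\hat w$ be its Laplace transform. Taking transforms in $\A W=W'$ on $[K,\infty)$ identifies $\kappa$ and $m$:
\begin{equation}\label{chi}
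\kappa+\int(1-\e^{-\beta y})\,m(\dd y)=\beta-\frac1{\hat w(\beta)},\qquad\beta>\Phi(q).
\end{equation}
Equivalent formulae for the regulators of a doubly reflected process are known; see Ivanovs (2010). Define a continuous function $\WW$ by
\[
\WW(x)=\frac1{1-\gamma}\Big(\frac{W(x)}{W(K)}\Big)^{1/(1-\gamma)}\quad(0\le x\le K),\qquad
\int_0^\infty\e^{-\beta y}\,\WW(K+y)\,\dd y=\frac{\hat w(\beta)}{1-\gamma\beta\hat w(\beta)}
\]
for large $\beta$. Below $K$ it has the power form of a tax process. Above $K$ it is the scale function of a process with reduced drift, as in the refraction theory of Kyprianou and Loeffen (2010).

\begin{proposition}\label{P1}
Under the cap \emph{(R2)}, for $q\ge0$ and $0<x\le a$,
\[
\E_x\big[\e^{-q\tau_a^+};\,\tau_a^+<\tau_0\big]=\WW(x)/\WW(a).
\]
\end{proposition}
\begin{proof} See the Appendix.\end{proof}

\begin{theorem}\label{T1}
Let $\mu>0$ and $x>0$.
\begin{itemize}
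\item[(i)] For every expiry rule with $\lambda>0$, the number $\gamma_c=1-n[Z]$ lies in $(0,1)$, and $\phi_\gamma(x)>0$ if and only if $\gamma<\gamma_c$.
\item[(ii)] Under \emph{(R2)}, $\gamma_c=\phi_0(K)$ and $\phi_\gamma(x)=(\phi_0(K)-\gamma)^+\,\WW(x)$, where $\WW$ is taken with $q=0$.
\item[(iii)] Under \emph{(R3)}, $\gamma_c=\E_0X(T)/\E_0X(T)^+$.
\end{itemize}
\end{theorem}
\begin{proof} See the Appendix.\end{proof}

\begin{remark}\rm
For $q=0$ we have $\phi_0=\mu W$. So (ii) gives the formula in the Introduction, and letting $K\to\infty$ recovers \eqref{AH}.
\end{remark}

\section{HJB equation and verification}

From now on $q>0$, except where we discuss $\phi_\gamma$. Put
\[
h(p)=\min_{\gamma\in[\gamma_1,\gamma_2]}\frac{p-\gamma}{1-\gamma}.
\]
The minimum is attained at $\gamma_1$ if $p\ge1$, and at $\gamma_2$ if $p\le1$. The function $h$ is piecewise linear with slopes in $[1,1/(1-\gamma_2)]$, and $h(1)=1$.

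Let $\mathcal C_d$ be the set of functions that are continuous on $[0,d]$ and locally absolutely continuous on $(0,d]$. Differential equations are meant almost everywhere. We need a linear comparison result first.

\begin{lemma}\label{L1}
Let $\theta\ge1$ and $j$ be bounded Borel functions on $(0,d]$, and let $v\in\mathbb R$. The problem $g'=\theta(\A g-j)$, $g(d)=v$, has exactly one solution in $\mathcal C_d$. If $\delta=0$, then $g(0)=0$. If $v\ge0$ and $j\ge0$, then $0\le g\le\max(v,\sup j/\kappa)$.
\end{lemma}

Tax can now be due below the running maximum, so the Hamilton--Jacobi--Bellman (HJB) equation has two parts. The first holds the maximum fixed, and the second moves it.

\begin{proposition}\label{P2}
For each $d>0$ and $v\in\mathbb R$ there is exactly one $\Psi=\Psi_{d,v}\in\mathcal C_d$ with
\begin{equation}\label{HJB1}
\Psi'=h(\A\Psi)\ \text{ on }(0,d],\qquad\Psi(d)=v.
\end{equation}
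Put $P(d,v)=h(\A\Psi_{d,v}(d))$. The equation
\begin{equation}\label{HJB2}
F'(y)=P\big(y-\xi(y),F(y)\big),\qquad y>0,
\end{equation}
has exactly one bounded, locally absolutely continuous solution $F$. Both $F$ and the functions $\Psi_y:=\Psi_{y-\xi(y),F(y)}$ take values in $[0,\gamma_2/\kappa]$. If $\xi\equiv0$, then $\Psi_y=F$ on $(0,y]$.
\end{proposition}

\begin{theorem}\label{T2}\emph{(Verification)}
For every expiry rule and every draw-down function, $f=F$. Let $\gamma^*$ be a Borel function with values in $[\gamma_1,\gamma_2]$ such that, for $\xi(y)<u\le y$,
\[
\gamma^*(u,y)=\gamma_1\ \text{ if }\A\Psi_y(u-\xi(y))>1,\qquad \gamma^*(u,y)=\gamma_2\ \text{ if }\A\Psi_y(u-\xi(y))<1 .
\]
Then charging the rate $\gamma^*(U,\bar U)$ defines a tax strategy, and it is optimal for every $x>0$.
\end{theorem}
\begin{proof}[Proofs] See the Appendix.\end{proof}

\begin{remark}\rm
Under (R1) we have $\A g=\nu g$, and \eqref{HJB2} is the HJB equation of Wang and Zhang (2019). Under (R2) the operator is explicit, by \eqref{Acap} and \eqref{chi}. For a general rule, including (R3), we know $\A$ only through $n$. The next section needs no more than that.
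\end{remark}

\section{Characterizing the optimal strategy}

\begin{Assumption}\label{As}
The tail $\bar\Pi$ is log-convex on $(0,\infty)$, or $\Pi=0$.
\end{Assumption}

This covers all completely monotone L\'evy densities, for instance exponential, Pareto and stable jumps, with or without a Gaussian part. It involves neither $\xi$ nor the rule. Under Assumption \ref{As}, $W$ is continuously differentiable and $W'$ is log-convex on $(0,\infty)$. This is Theorem 1.2 of Loeffen and Renaud (2010); for $\Pi=0$ it is clear from the formula for $W$.

Let $a^*<\infty$ be the largest minimizer of $W'$ on $[0,\infty)$, where $W'(0)=W'(0+)$. This is de Finetti's optimal dividend barrier, and its value function is
\[
V(z)=\frac{W(z\wedge a^*)}{W'(a^*)}+(z-a^*)^+,\qquad z\ge0 .
\]

\begin{theorem}\label{T3}
Let Assumption \ref{As} hold, and suppose that either
\begin{itemize}
\item[(i)] $\gamma_1=0$, and the expiry rule is arbitrary; or
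\item[(ii)] the rule is the cap \emph{(R2)}, and $\gamma_1$ is arbitrary.
\end{itemize}
For every draw-down function there are closed intervals $I(y)\subset[\xi(y),y]$, possibly empty, such that the following strategy is optimal for every $x>0$: charge $\gamma_2$ when $U\in I(\bar U)$, and $\gamma_1$ otherwise.

If $\xi\equiv0$, then $b=\inf\{z>0:f'(z)<1\}$ is finite, and it is optimal to charge $\gamma_1$ when $U<b$ and $\gamma_2$ when $U\ge b$. In case \emph{(i)}, $b\le a^*$.
\end{theorem}

The second part of the next lemma is what makes case (i) independent of the rule.

\begin{lemma}\label{L2}
Let Assumption \ref{As} hold, and let the expiry rule be arbitrary.
\begin{itemize}
\item[(i)] Let $g$ be continuous on $[0,d]$, with $g(0)=0$ if $\delta=0$. Then $\A g$ is continuous on $(0,d]$.
\item[(ii)] The function $R=\A V-V'$ is non-negative and non-decreasing on $(a^*,\infty)$.
\end{itemize}
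\end{lemma}
\begin{proof} See the Appendix.\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $y>0$. Write $d=y-\xi(y)$, $\Psi=\Psi_y\ge0$, $p=\A\Psi$ and $A=\Psi/W$. Let $\gamma(z)$ be a Borel choice of minimizer in $h(p(z))$. Then $\Psi$ solves the equation of Lemma \ref{L1} with $\theta=1/(1-\gamma)$ and $j=\gamma$, so $\Psi(0)=0$ if $\delta=0$. By Lemma \ref{L2}(i), $p$ and $\Psi'=h(p)$ are continuous on $(0,d]$. Moreover $p-1$ and $\Psi'-1$ have the same sign, and
\begin{equation}\label{j}
\Psi'=\A\Psi-j,\qquad\text{where now}\quad j=\frac{\gamma}{1-\gamma}\,(1-p).
\end{equation}
We shall show that
\begin{equation}\label{pattern}
\text{there are no $z_1<z_2<z_3$ in $(0,d]$ with }\ p(z_1)<1,\quad p(z_2)>1,\quad p(z_3)<1 .
\end{equation}

This implies the theorem. Let $I(y)-\xi(y)$ be the closed convex hull of $\{p<1\}$. Then $p\le1$ on this set and $p\ge1$ off it. Its endpoints are Borel in $y$, because $p$ is continuous in $z$ and Borel in $y$. So Theorem \ref{T2} applies. If $\xi\equiv0$, then $\Psi_y=f$ on $(0,y]$ for all $y$. Since $f$ is bounded, $f'<1$ at arbitrarily large points. Hence $f'\ge1$ on $(0,b)$ and $f'\le1$ on $(b,\infty)$. The bound $b\le a^*$ is proved in Step 2.

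Suppose then that $z_1,z_2,z_3$ as in \eqref{pattern} exist.

\medskip\noindent\emph{Case (i), Step 1: comparison with $W$.}
Since $\gamma_1=0$, we have $j\ge0$, and $j=0$ where $p\ge1$. Also $j$ is bounded, because $p\ge-\N\Psi$. For $z\in(0,d]$, the function $g=\Psi-A(z)W$ satisfies $g'=\A g-j$ and $g(z)=0$, by \eqref{AW} and \eqref{j}. Lemma \ref{L1} gives $g\ge0$ on $[0,z]$. Therefore
\begin{equation}\label{mono}
A\text{ is non-increasing},\qquad \Psi'\le AW' .
\end{equation}

\noindent\emph{Step 2: the interval $(0,a^*]$.}
Let $\alpha=\inf\{z:p(z)<1\}\le z_1$. We claim that
\begin{equation}\label{alpha}
\alpha\le a^*,\qquad A(0+)=A(\alpha+),\qquad\liminf_{z\downarrow\alpha}A(z)W'(z)\le1 .
\end{equation}
If $\alpha>0$, then $j=0$ on $(0,\alpha]$, and uniqueness in Lemma \ref{L1} gives $\Psi=A(\alpha)W$ there. So $A(\alpha)W'\ge1$ on $(0,\alpha]$, with equality at $\alpha$. As $W'$ is strictly increasing beyond $a^*$, this gives \eqref{alpha}. If $\alpha=0$, let $z\downarrow0$ along points where $p<1$. At such points
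\[
A(z)W'(z)\le k(z)\Psi(z)=p(z)+\N\Psi(z)\le1+n(0<Z\le z)\sup\Psi ,
\]
and the right side tends to $1$. This proves \eqref{alpha}.

On $(0,a^*]$ the product $AW'$ is non-increasing. So \eqref{mono} and \eqref{alpha} give $\Psi'\le1$ on $(\alpha,a^*\wedge d]$, and hence $z_2>a^*$. They also give $A\le1/W'(a^*)$ on $(0,d]$. Consequently $\Delta=V-\Psi$ satisfies
\begin{equation}\label{Delta}
\Delta\ge0\text{ on }[0,a^*],\quad\Delta'\ge0\text{ on }(0,a^*],\quad\liminf_{z\downarrow a^*}\Delta'(z)\ge0,\quad\Delta'(z_2)<0<\Delta'(z_3).
\end{equation}

\noindent\emph{Step 3: comparison with $V$.}
If $z>a^*$ and $\Delta'(z)\le0$, then $\Psi'(z)\ge1$ and $j(z)=0$. At such points
\begin{equation}\label{ADelta}
\A\Delta(z)=\Delta'(z)+R(z).
\end{equation}

First, $\Delta\ge0$ on $[0,z_3]$. Otherwise, by \eqref{Delta}, $\Delta$ has a negative minimum over $[0,z_3]$ at some $z\in(a^*,z_3)$. There \eqref{ADelta} gives $\A\Delta(z)\ge0$, whereas \eqref{kappa} gives $\A\Delta(z)\le\kappa\Delta(z)<0$.

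Next, by \eqref{Delta}, $\Delta'$ attains its minimum $-\eta<0$ over $(0,z_3]$ at some $z_0\in(a^*,z_3)$. For small $t>0$, \eqref{ADelta} holds at $z_0$ and at $z_0+t$. As $R$ is non-decreasing,
\[
\A\Delta(z_0+t)-\A\Delta(z_0)\ge0 .
\]
Since $\Delta\ge0$, replacing $\one_{\{H\le z_0+t\}}$ by $\one_{\{H\le z_0\}}$ in \eqref{A} can only increase $\A\Delta(z_0+t)$. So, with $D_t=\Delta(\cdot+t)-\Delta$,
\[
\A\Delta(z_0+t)-\A\Delta(z_0)\le\A D_t(z_0)=k(z_0)D_t(z_0)-\N D_t(z_0).
\]
Here $D_t\ge-\eta t$ on $[0,z_0]$ and $D_t(z_0)=-\eta t+o(t)$. By \eqref{kappa}, the right side is at most $-\kappa\eta t+o(t)$, which is negative for small $t$. This contradiction proves \eqref{pattern} in case (i).

\medskip\noindent\emph{Case (ii).}
Below $K$, \eqref{Acap} and \eqref{j} give $p=AW'$ and $A'=-j/W$. Above $K$, \eqref{j} is a convolution equation whose fundamental solution is $w$. So, for $z\ge K$,
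\[
\Psi(z)=\Psi(K)w(z-K)-\int_K^zw(z-u)j(u)\,\dd u .
\]
Differentiate and use $p=\Psi'+j$. For $0<z_0\le K$ and $z_0\le z\le d$, this yields
\begin{equation}\label{Volt}
p(z)=A(z_0)W'(z)+\int_{z_0}^zQ(z,u)(p(u)-1)\,\dd u,\qquad Q(z,u)=\frac{\gamma(u)\,W'(z-(u-K)^+)}{(1-\gamma(u))\,W(u\wedge K)} .
\end{equation}
The kernel $Q$ is bounded and non-negative. By the Neumann series, the solution of a Volterra equation with such a kernel has the sign of the forcing term, on any initial interval on which that term has one sign.

If $p<1$ at some point of $(0,K\wedge z_1]$, let $z_0=\alpha$ be such a point. Otherwise let $z_0=K$ and $\alpha=\inf\{z:p(z)<1\}$. In both cases $\alpha\le z_1$, $p(\alpha)\le1$, and $p\ge1$ on $(z_0,\alpha)$. For $z\ge\alpha$ put
\[
G(z)=A(z_0)W'(z)+\int_{z_0}^\alpha Q(z,u)(p(u)-1)\,\dd u .
\]
This is a non-negative mixture of shifts of $W'$, so it is convex, and $G(\alpha)=p(\alpha)\le1$. On $[\alpha,d]$, the function $p-1$ solves a Volterra equation with forcing term $G-1$.

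Let $\beta=\sup\{z\ge\alpha:p\le1\text{ on }[\alpha,z]\}$. Then $\beta<z_2$ and $p(\beta)=1$. Since $p\le1$ for as long as $G\le1$, we have $\inf\{z\ge\alpha:G(z)>1\}\le\beta$. By convexity, $G$ is non-decreasing and at least $1$ on $[\beta,\infty)$. For $z\ge\beta$ put
\[
G_-(z)=\int_\alpha^\beta Q(z,u)(1-p(u))\,\dd u,\qquad\text{so that}\quad G(\beta)-G_-(\beta)=1.
\]
By log-convexity, $W'(z-s)/W'(\beta-s)$ is non-increasing in $s$. The shifts $s$ that occur in $G$ are at most $(\alpha-K)^+$, and those in $G_-$ are at least $(\alpha-K)^+$. Hence $G_-(z)\le G_-(\beta)G(z)/G(\beta)$, and
\[
G(z)-G_-(z)\ge G(z)/G(\beta)\ge1,\qquad z\ge\beta .
\]
By \eqref{Volt}, $p-1$ solves a Volterra equation on $[\beta,d]$ with forcing term $G-G_--1\ge0$. Thus $p(z_3)\ge1$, a contradiction.
\end{proof}

Under a cap with $\gamma_1=0$, the solution until ruin can be written in terms of scale functions. Write $\gamma=\gamma_2>0$ and $\theta=1/(1-\gamma)$. The function $\beta\hat w(\beta)$ decreases from $\infty$ to $1$ on $(\Phi(q),\infty)$, so there is a unique $\vartheta>\Phi(q)$ with $\gamma\vartheta\hat w(\vartheta)=1$. Define the continuous function
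\[
a(z)=\begin{cases}
\dfrac{\gamma\theta}{W(z)}\bigg(\displaystyle\int_z^K\Big(\frac{W(z)}{W(y)}\Big)^{\theta}\dd y+\frac1\vartheta\Big(\frac{W(z)}{W(K)}\Big)^{\theta}\bigg),&0<z\le K,\\[4mm]
\Big(\vartheta\displaystyle\int_0^\infty\e^{-\vartheta y}W'(z+y)\,\dd y\Big)^{-1},&z\ge K.
\end{cases}
\]

\begin{proposition}\label{P3}
Let Assumption \ref{As} hold, let the rule be \emph{(R2)}, and let $\xi\equiv0$ and $0=\gamma_1<\gamma_2=\gamma$. Then
\[
b=\inf\{z>0:a(z)W'(z)\le1\},\qquad f(x)=W(x)/W'(b)\quad(0<x\le b).
\]
If $b\le K$, then $f=aW$ on $(b,K]$, and $f(x)=\gamma\WW(x)/\vartheta-\gamma\int_K^x\WW(y)\,\dd y$ for $x\ge K$. If $b>K$, then
\[
f(x)=\frac{W(x)}{W'(b)}+\gamma\int_b^x\WW(K+x-y)\Big(\frac{W'(y)}{W'(b)}-1\Big)\dd y,\qquad x\ge b .
\]
\end{proposition}
\begin{proof} See the Appendix.\end{proof}

\begin{remark}\rm
Putting $K=\infty$ formally gives the threshold equation of Albrecher et al.\ (2008). Putting $K=0$ in the Cram\'er--Lundberg model gives that of Kyprianou et al.\ (2012), with maximal dividend rate $\gamma c$.
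\end{remark}

\section{Examples}

\begin{exa}\label{ex1}\rm
Suppose that $\phi_0(x)=1-C\e^{-\omega x}$, as for Brownian motion with positive drift or for exponential claims with positive loading. Take the cap (R2), and put $p_K=C\e^{-\omega K}$. For $q=0$,
\[
\beta\hat w(\beta)=\frac{\omega+(1-p_K)\beta}{(1-p_K)(\omega+\beta)}.
\]
Theorem \ref{T1}(ii) and partial fractions give, for $\gamma<1-p_K$ and $x\ge K$,
\begin{equation}\label{expo}
1-\phi_\gamma(x)=\frac{p_K}{1-\gamma}\,\e^{-\omega_\gamma(x-K)},\qquad\omega_\gamma=\omega\,\frac{1-p_K-\gamma}{(1-p_K)(1-\gamma)} .
\end{equation}
Under \eqref{AH}, tax leaves the adjustment coefficient unchanged. Here every positive rate lowers it, and it tends to zero at the critical rate.
\end{exa}

\begin{exa}\label{ex2}\rm
Theorem \ref{T3} does not extend to general rules with $\gamma_1>0$. Let $X$ be Brownian motion with drift $\mu>0$, and let $\xi\equiv0$. Let the loss be written off in full as soon as it reaches $K$, so that $\rho=\zeta\wedge\inf\{t:\eps(t)=K\}$. Then
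\[
k(z)=\nu(z\wedge K),\qquad\N g(z)=\ell\,\nu(K)\,g(z-K)\one_{\{z\ge K\}} .
\]
Here $\ell<1$ is the expected discount factor at the time when $\bar X-X$ first reaches $K$. That time has mean $O(K^2)$, so $\ell=1-O(K^2)$ as $K\downarrow0$.

Define $f_1=1/\nu$ on $[0,K]$, and $f_1(z)=f_1(K)+\ell f_1(z-K)$ for $z\ge K$. This function is bounded and Lipschitz, and $\A f_1=1$. From $\frac12\sigma^2W''+\mu W'=qW$ we get $(1/\nu)'(z)=1+2\mu z/\sigma^2+O(z^2)$. So we can fix a small $K$ for which
\[
f_1'(K+)=\ell<1<f_1'(2K-).
\]

Now use formula \eqref{mean} of the Appendix with $d\to\infty$. It expresses $f(z)$ as an average of $(\N f+\gamma)/k$ over points $u>z$, under which the mean of $u-z$ is at most $(1-\gamma_1)/\kappa$. Since $f_1=(\N f_1+1)/k$,
\[
\sup|f-f_1|\le\frac\lambda{\lambda+\kappa}\sup|f-f_1|+\frac{1-\gamma_1}\kappa\big(1+\mathrm{Lip}(f_1)\big).
\]
Hence $f\to f_1$ uniformly as $\gamma_1\uparrow1$. Take $\gamma_1<\gamma_2$ close to $1$. By the mean value theorem and the boundedness of $f$, there are $z_1<z_2<z_3$ with $f'(z_1)<1$, $f'(z_2)>1$ and $f'(z_3)<1$.

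A strategy that starts at one of these points and uses the wrong rate just above it makes \eqref{drift} strictly negative, so it is not optimal. Thus neither a threshold nor an interval of surplus levels is optimal for all $x$.
\end{exa}

\section{Numerical illustration}

Take the Cram\'er--Lundberg model with one claim per year on average, exponential claims of mean $1$, and premium rate $c=1.1$. Losses are carried forward for $T$ years, oldest first. Then $\omega=1/11$ and $p_K=\e^{-T/10}/1.1$. The table gives the critical rate, and the ruin probability for $\gamma=0.25$ and $x=50$, computed from \eqref{expo} and \eqref{AH}.
\begin{center}
\begin{tabular}{c|cccccc}
$T$&1&3&5&10&20&$\infty$\\\hline
$\gamma_c$&0.177&0.327&0.449&0.666&0.877&1\\
$1-\phi_{0.25}(50)$&1&0.2383&0.0675&0.0233&0.0145&0.0128
\end{tabular}
\end{center}
With a five-year limit, the classical identity understates the ruin probability by a factor of about five.

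For the Brownian model used by Wang and Zhang (2019), with $\mu=0.03$ and $\sigma=0.4$, the rule (R3) with $T=5$ has $\gamma_c\approx0.343$. A constant rate of $35\%$ then ruins the company with certainty, whatever its capital.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}

\subsection{Proof of Proposition \ref{P1}}

Let $x\le a\le K$. A loss expires only after a fall of more than $K$, and before $\tau_a^+$ such a fall is ruin. So $U$ is the classical tax process until $\tau_a^+\wedge\tau_0$. The expectation is therefore $(W(x)/W(a))^{1/(1-\gamma)}$, by Albrecher et al.\ (2008).

Let $K\le x\le a$. When $M_{s-}\ge K$, the event $H_s>M_{s-}$ is the same as $Z_s>M_{s-}-K$. So ruin occurs exactly when $M$ falls below $K$. Change measure with the martingale $\exp(\kappa s-qB^{-1}(s))$. This replaces the intensity $n$ by $\e^{-q\rho}n$. Under the new measure, $M-K$ is a Cram\'er--Lundberg process with premium rate $1-\gamma$ and L\'evy measure $m$, and the discount rate is $\kappa$. By \eqref{chi}, its $\kappa$-scale function has transform $1/(1/\hat w(\beta)-\gamma\beta)$. This function is $\WW(K+\cdot)$, and its value at zero is $1/(1-\gamma)$. Now apply \eqref{F1} to this process.

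The case $x<K<a$ follows from the strong Markov property at $\tau_K^+$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{T1}}

Take $q=0$.

(i) By \eqref{clock} and the law of large numbers, $X(B^{-1}(s))/s\to1-n[Z]$ and $B^{-1}(s)/s\to\delta+n[\rho]>0$. Since $X(t)/t\to\mu$, we get $\gamma_c=\mu(\delta+n[\rho])>0$. Also $\gamma_c<1$, because $\lambda>0$.

The process $M$ is a L\'evy process with jumps, and its mean is $\gamma_c-\gamma$. If $\gamma\ge\gamma_c$, its infimum is $-\infty$, so ruin is certain.

Let $\gamma<\gamma_c$. By \eqref{F3}, $\int_1^\infty n(H>z)\,\dd z\le\log(W(\infty)/W(1))<\infty$. So $H_s/s\to0$ by the Borel--Cantelli lemma. As $M_s/s\to\gamma_c-\gamma>0$, the variable $\inf_s(M_{s-}-x-H_s)$ is finite. Its law does not depend on $x$, so $\phi_\gamma(a)>0$ for all large $a$. With positive probability there is no point with $H_s>x$ or $Z_s>0$ for $s\le(a-x)/(1-\gamma)$. On that event $U$ reaches $a$ before ruin. Hence $\phi_\gamma(x)>0$.

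(ii) Divide \eqref{chi} by $\beta$ and let $\beta\downarrow0$. This gives $1-n[Z]=1/w(\infty)=\phi_0(K)$. For $x\ge K$, the previous proof shows that $\phi_\gamma(x)$ is the survival probability of $M-K$. That probability is the positive part of the mean times the scale function, namely $(\phi_0(K)-\gamma)^+\WW(x)$. For $x<K$ use Proposition \ref{P1} with $a=K$.

(iii) Take $x=0$ and $\gamma=0$. Then $M$ is a Cram\'er--Lundberg process with unit premium rate and no initial capital. It stays non-negative with probability $1-n[Z]$.

The moving maximum $\sup_{(t-T)^+\le r\le t}X(r)$ equals $M_s$ at time $B^{-1}(s)$, and it does not increase during a stopped excursion. So if $M_s<0$ for some $s$, then $X$ stays below $0$ for a period longer than $T$. Conversely, such a period forces $M_s\le0$ for some $s>0$. These two events for $M$ differ by a null set, since the positions of $M$ after its jumps have continuous laws.

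Thus $1-n[Z]$ is the probability that $X$, started at $0$, avoids Parisian ruin with delay $T$. This equals $\E_0X(T)/\E_0X(T)^+$ by Loeffen et al.\ (2013, Theorem 1 and equation (15)).\ \rule{0.5em}{0.5em}

\subsection{Proofs of Lemma \ref{L1} and Proposition \ref{P2}}

\emph{Lemma \ref{L1}.} Given a continuous $g$ on $[0,d]$, the solution of $\tilde g'=\theta(k\tilde g-\N g-j)$ with $\tilde g(d)=v$ is
\begin{equation}\label{mean}
\tilde g(z)=v\,\e^{-\int_z^d\theta k}+\int_z^d\theta(u)k(u)\,\e^{-\int_z^u\theta k}\ \frac{\N g(u)+j(u)}{k(u)}\,\dd u .
\end{equation}
This is an average of $v$ and of values of $(\N g+j)/k$. By \eqref{AW}, if $\delta>0$ then $k$ is integrable, and $\tilde g$ is absolutely continuous on $[0,d]$. If $\delta=0$, then $k(0+)=\infty$ and $k$ is not integrable at $0$, so $\tilde g(0+)=0$.

By \eqref{kappa}, $\N1/k\le\lambda/(\lambda+\kappa)$. So $g\mapsto\tilde g$ is a contraction of $C[0,d]$, and its fixed point is the unique solution. If $v\ge0$ and $j\ge0$, the map preserves the set $\{0\le g\le\max(v,\sup j/\kappa)\}$, again by \eqref{kappa}.

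\medskip\noindent\emph{Equation \eqref{HJB1}.} Given $g$, the equation $\tilde g'=h(k\tilde g-\N g)$ with $\tilde g(d)=v$ is Lipschitz in $\tilde g$ on compact subsets of $(0,d]$. So it has a unique solution. This solution satisfies \eqref{mean} with $j=\gamma$ and $\theta=1/(1-\gamma)$, where $\gamma$ is the minimizer in $h$.

Every increment of $h$ is the increment of its argument times a factor in $[1,1/(1-\gamma_2)]$. So the difference of two such solutions satisfies \eqref{mean} with $v=0$ and $j=0$. We again have a contraction, and $\Psi_{d,v}$ exists and is unique. In the same way, Lemma \ref{L1} gives
\begin{equation}\label{bounds}
0\le\Psi_{d,v}\le\max(v,\gamma_2/\kappa)\quad(v\ge0),\qquad0\le\Psi_{d,v'}-\Psi_{d,v}\le v'-v\quad(v'\ge v).
\end{equation}
By uniqueness, the restriction of $\Psi=\Psi_{d,v}$ to $[0,z]$ is $\Psi_{z,\Psi(z)}$. Together with \eqref{bounds} and the local boundedness of $\Psi'$, this shows that $\Psi_{d,v}(z)$ is jointly continuous. Hence $\A\Psi_{d,v}(z)$ and $P$ are Borel and locally bounded.

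\medskip\noindent\emph{Equation \eqref{HJB2}.} From \eqref{kappa} and \eqref{bounds} we obtain, for $v'\ge v$,
\[
P(d,0)\le0\le P(d,\gamma_2/\kappa),\qquad\kappa(v'-v)\le P(d,v')-P(d,v)\le\frac{k(d)}{1-\gamma_2}(v'-v).
\]
So \eqref{HJB2} is locally Lipschitz in $F$, and the distance between two solutions grows at least like $\e^{\kappa y}$. At most one solution is therefore bounded.

Let $F_i$ be the solution on $(0,i]$ with $F_i(i)=0$. It stays in $[0,\gamma_2/\kappa]$, and $|F_{i'}(y)-F_i(y)|\le(\gamma_2/\kappa)\e^{-\kappa(i-y)}$ for $y\le i\le i'$. The limit is the required $F$. The bound on $\Psi_y$ follows from \eqref{bounds}.

If $\xi\equiv0$, the restriction property shows that $\Psi_y$ solves \eqref{HJB2} on $(0,y]$. It agrees with $F$ at $y$, and hence on $(0,y]$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{T2}}

Fix a strategy. Its return is $\E_x\int_0^{s_\xi}\e^{-qB^{-1}(s)}\gamma_s\,\dd s$. For $s<s_\xi$ put
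\[
z_s=M_s-\xi(\bar M_s),\qquad G_s=\Psi_{\bar M_s}(z_s),\qquad p_s=\A\Psi_{\bar M_s}(z_s),
\]
and consider
\[
Y_s=\e^{-qB^{-1}(s)}G_s\one_{\{s<s_\xi\}}+\int_0^{s\wedge s_\xi}\e^{-qB^{-1}(r)}\gamma_r\,\dd r .
\]
Then $Y_0=F(x)$ and $0\le Y_s\le\gamma_2/\kappa+s$.

The process $M$ has finitely many jumps in bounded intervals. Between them it increases at a speed in $[1-\gamma_2,1]$, so the chain rule applies to locally absolutely continuous functions of $M$. While $M<\bar M$, the maximum is constant and we use \eqref{HJB1}. While $M=\bar M$, we have $G=F(M)$ and we use \eqref{HJB2}. In both cases $\dd G_s=(1-\gamma_s)h(p_s)\,\dd s$ between jumps.

By \eqref{clock} and \eqref{closure}, a point of the Poisson process at $s\le s_\xi$ changes $Y$ by
\[
\e^{-qB^{-1}(s-)}\Big(\e^{-q\rho_s}\Psi_{\bar M_s}(z_{s-}-Z_s)\one_{\{H_s\le z_{s-}\}}-\Psi_{\bar M_s}(z_{s-})\Big).
\]
This remains true when $\delta=0$ and the jump lands exactly at $z_s=0$. Draw-down is then immediate, and $\Psi_{\bar M_s}(0)=0$.

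The $n$-integral of the absolute value of the jump is at most $(\gamma_2/\kappa)(k(z_{s-})+\lambda)$. This is integrable along the path over $[0,s\wedge s_\xi]$. Indeed, $z$ stays away from $0$ there unless $\delta>0$. In that case $k$ is integrable at $0$, and $z$ leaves $0$ at speed at least $1-\gamma_2$. By the compensation formula, $Y$ is the sum of a local martingale and
\begin{equation}\label{drift}
\int_0^{s\wedge s_\xi}\e^{-qB^{-1}(r)}\big(\gamma_r+(1-\gamma_r)h(p_r)-p_r\big)\,\dd r .
\end{equation}
By the definition of $h$, the integrand is non-positive, and it vanishes exactly when $\gamma_r$ is a minimizer in $h(p_r)$. So $Y$ is a supermartingale, and it is a martingale under $\gamma^*$. Let $s\to\infty$, using $\E_x\e^{-qB^{-1}(s)}=\e^{-\kappa s}$. It follows that the return is at most $F(x)$, with equality under $\gamma^*$.

It remains to construct the strategy. Start at time $0$ or at a jump of $M$, with current maximum $y$. Until the next jump, $M$ must solve $\dd M_s/\dd s=1-\gamma^*(M_s,M_s\vee y)$. The unique solution is found by inverting the integral $\int\dd u/(1-\gamma^*(u,u\vee y))$. This defines $M$ up to $s_\xi$. The process $\gamma(t)=\gamma^*(M_{B(t)-},\bar M_{B(t)})$, continued by $\gamma_1$ after $\tau_\xi$, is progressively measurable. Before $\tau_\xi$ it equals $\gamma^*(U,\bar U)$, $\dd B$-almost everywhere.\ \rule{0.5em}{0.5em}

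\subsection{Proof of Lemma \ref{L2}}

(i) Since $\nu$ is continuous, \eqref{F3} gives $n(\bar\eps(\zeta)=z)=0$ for each $z>0$. By the Markov property at $\rho$ and \eqref{F1}, $W(z-Z)=0$ almost everywhere on $\{H=z,\,Z>0\}$. On this set we therefore have $\delta=0$ and $Z=z$, so the integrand in \eqref{A2} vanishes. Dominated convergence in \eqref{A2} now gives continuity at $z$.

(ii) Let $J(y)=\int_y^\infty\bar\Pi$, which is locally integrable on $[0,\infty)$. The operator
\[
\mathcal Ig(z)=\tfrac12\sigma^2g(z)+\int_0^z\big(\mu+J(z-y)-q(z-y)\big)g(y)\,\dd y
\]
multiplies Laplace transforms by $(\psi(\beta)-q)/\beta^2$. In particular $\mathcal IW(z)=z$.

Put $\Lambda=W/W'(a^*)-V$. This function vanishes on $[0,a^*]$. Its derivative is convex and non-decreasing, and is zero at $a^*$. With $\Lambda''$ the right derivative of $\Lambda'$, define
\begin{equation}\label{r1}
r=(\mathcal I\Lambda)''=\tfrac12\sigma^2\Lambda''+\mu\Lambda'+J*\Lambda''-q\Lambda .
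\end{equation}
Then $r=0$ on $[0,a^*)$, and Laplace transforms give $\Lambda=W*r$.

We first show that $r$ is non-negative and non-decreasing. For $z=a^*+t$ with $t>0$, we have $\Lambda(z)\le t\Lambda'(z)$, $\Lambda'(z)\le t\Lambda''(z)$ and $J*\Lambda''(z)\ge J(t)\Lambda'(z)$. As $\mu\ge0$, and $\sigma>0$ or $\Pi\ne0$,
\begin{equation}\label{rpos}
r(z)\ge\Lambda'(z)\Big(\frac{\sigma^2}{2t}+J(t)-qt\Big)\ge0\qquad\text{for small }t.
\end{equation}
Write $V(\dd y)=\dd y+\chi(\dd y)$ on $[0,\infty)$, counting the atom $V(0)$ at zero. Then $\chi$ is a non-negative measure on $[0,a^*]$. Since $\mathcal IW$ is linear, $r=-(\mathcal IV)''$. For $z>a^*$ this reads
\[
r(z)=qV(z)-\mu-J(z)+\int\bar\Pi(z-y)\,\chi(\dd y),\qquad r'(z)=q+\bar\Pi(z)-\int\pi(z-y)\,\chi(\dd y),
\]
where $-\pi$ is the right derivative of $\bar\Pi$.

If $\Pi=0$ or $\chi=0$, then $r'>0$. Otherwise $\sigma=0$ or $a^*>0$. Then \eqref{r1} gives $r(a^*+)=\frac12\sigma^2\Lambda''(a^*+)=0$, because for $\sigma>0$ the function $W$ is twice continuously differentiable on $(0,\infty)$ (Chan et al.\ (2011)) and $W''(a^*)=0$. By log-convexity, both factors of
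\[
\frac{\pi(z-y)}{\bar\Pi(z)}=\frac{\pi(z-y)}{\bar\Pi(z-y)}\cdot\frac{\bar\Pi(z-y)}{\bar\Pi(z)}
\]
are non-increasing in $z$. So $r'/\bar\Pi$ is non-decreasing. If $r'(z)<0$ for some $z$, then $r'<0$, and hence $r<0$, on $(a^*,z)$. This contradicts \eqref{rpos}. In all cases, therefore, $r$ is non-negative and non-decreasing.

Now let $z>a^*$. By \eqref{AW}, $R=\Lambda'-\A\Lambda$. From $\Lambda=W*r$ and \eqref{F4},
\[
\Lambda'(z)-\nu(z)\Lambda(z)=\delta r(z)+n\Big[\int_0^\zeta\e^{-qt}r(z-\eps(t))\one_{\{\bar\eps(t)\le z\}}\dd t\Big].
\]
By \eqref{F2}, $\Lambda(z)W(u)/W(z)-\Lambda(u)=\E_u\int_0^{t_z}\e^{-qt}r(X(t))\,\dd t$. Insert this in \eqref{A2} and use the Markov property at $\rho$:
\[
\A\Lambda(z)-\nu(z)\Lambda(z)=n\Big[\int_\rho^\zeta\e^{-qt}r(z-\eps(t))\one_{\{\bar\eps(t)\le z\}}\dd t\Big].
\]
Subtracting gives
\[
R(z)=\delta r(z)+n\Big[\int_0^\rho\e^{-qt}r(z-\eps(t))\one_{\{\bar\eps(t)\le z\}}\dd t\Big],
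\]
which is non-negative and non-decreasing in $z$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Proposition \ref{P3}}

If $b>0$, Step 2 in the proof of Theorem \ref{T3} gives $f=W/W'(b)$ on $(0,b]$. On $(b,\infty)$ we have $(1-\gamma)f'+\gamma=\A f$.

Let $b\le K$, and put $g=f(K+\cdot)$. By \eqref{Acap} and \eqref{chi},
\[
\big(1/\hat w(\beta)-\gamma\beta\big)\,\hat g(\beta)=(1-\gamma)f(K)-\gamma/\beta,\qquad\beta>\Phi(q).
\]
Taking $\beta=\vartheta$ gives $f(K)=\gamma\theta/\vartheta$. Inversion then gives the formula for $x\ge K$. Solving $f'=\theta(\nu f-\gamma)$ backwards from $K$ gives $f=aW$ on $(b,K]$.

Let $b>K$, and put $g=f(b+\cdot)-W(b+\cdot)/W'(b)$. In the same way,
\[
\big(1/\hat w(\beta)-\gamma\beta\big)\,\hat g(\beta)=\gamma\int_0^\infty\e^{-\beta y}\Big(\frac{W'(b+y)}{W'(b)}-1\Big)\dd y .
\]
Inversion gives the formula for $x\ge b$, and $\beta=\vartheta$ gives $a(b)W'(b)=1$.

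It remains to identify $b$. If $b=0$, then $aW'=\A f\le1$ on $(0,K]$, as required. If $b>0$, then $a(b)W'(b)=1$ in both cases.

Note that $a<1/W'(a^*)$ everywhere. This is clear for $z\ge K$, and for $z<K$ the value $a(z)$ is an average of $a(K)$, with positive weight, and of values of $1/W'$. So $W'(b)>W'(a^*)$. Since $b\le a^*$, the convex function $W'$ has $W''<0$ on $(0,b)$.

Put $u=aW'-1$. Differentiation gives $a'=\gamma\theta u/W$ below $K$ and $a'=\vartheta au$ above $K$. Thus $u'<Cu$ almost everywhere on $(0,b)$, for a locally bounded function $C$. As $u(b)=0$, it follows that $u>0$ on $(0,b)$.\ \rule{0.5em}{0.5em}

\end{document}
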